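# Universality of Pseudomonotone Variational Inequalities in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which finite systems of strict inequalities $\langle T(a),b-a\rangle>0$ can be satisfied by an operator $T$ that is pseudomonotone, in the sense of Karamardian, on the convex hull of the points involved. In $\mathbb R^3$, such systems are universal. For every union $Z$ of faces of an $n$-cube, $n\ge2$, there are a system and $n$ segments with the following property: as $T$ ranges over the pseudomonotone operators satisfying the system, the joint solutions of the variational inequalities on these segments form exactly the set $Z$. Moreover, $Z$ is a homotopy retract of the space of these operators. Both statements hold for $C^\infty$ operators and also for operators with no continuity. It follows that solvability in $\mathbb R^3$ is NP-hard for finite systems and undecidable for doubly periodic infinite systems. In $\mathbb R^2$, we characterize the solvable finite systems by a condition that can be checked in polynomial time.

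**Key Words.** Pseudomonotone operators, KKM mappings, variational inequalities, extension problems, universality theorems, computational complexity.

## 1. Introduction

Let $X$ be a convex subset of $\mathbb R^d$. A mapping $T:X\to2^{\mathbb R^d}$ with nonempty values is pseudomonotone (Ref. 1) if, for all $x,y\in X$, $u\in T(x)$, and $w\in T(y)$,

$$\langle u,y-x\rangle\ge0\ \Longrightarrow\ \langle w,y-x\rangle\ge0. \tag{1}$$

Interchanging $x$ and $y$ shows that (1) is equivalent to the same implication with strict inequalities. For a convex set $S\subset X$, a point $x\in S$ solves the variational inequality $\mathrm{VI}(T,S)$ if some $u\in T(x)$ satisfies $\langle u,y-x\rangle\ge0$ for all $y\in S$.

Condition (1) is hypothesis (ii) in Theorem 4.1 of Ansari, Lin, and Yao (Ref. 2), with $f=0$ and $\gamma=0$. It makes

$$G(y)=\Big\{x\in X:\ \sup_{w\in T(y)}\langle w,x-y\rangle\le0\Big\}$$

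a KKM mapping. This is why the existence theory of monotone variational inequalities survives under (1). It is natural to ask what else (1) implies, and in particular how it links the values of $T$ and the solutions of different variational inequalities.

We put the question as follows. A *list* $\mathcal L$ is a set of pairs $(a,b)$ of points with $a\neq b$, and $\operatorname{co}\mathcal L$ is the convex hull of all these points. An operator *satisfies* $\mathcal L$ if it has a selection $t$ with

$$\langle t(a),b-a\rangle>0,\qquad\text{for all }(a,b)\in\mathcal L. \tag{2}$$

For a single-valued operator, (2) says that $b\notin G(a)$. The list is *realizable* if it is satisfied by a pseudomonotone operator with nonempty values on $\operatorname{co}\mathcal L$.

For monotone operators, the answer is classical. Finite monotone data extend to the whole space (Refs. 3–4), so the existence of a monotone operator satisfying a finite list is decided by linear programming. The single-valued monotone operators satisfying the list form a convex set.

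For pseudomonotone operators, maximality and one-point extensions are studied in Refs. 5–6, and the relation of the KKM property to Minty variational inequalities in Refs. 7–8. In consumer theory, (1) is a form of the weak axiom of revealed preference. There, acyclic data are covered by Afriat's theorem (Ref. 9), and two commodities by Rose's theorem (Ref. 10). Data satisfying only the weak axiom may admit no demand at a new price (Ref. 11). These results do not say which lists are realizable, or what the operators satisfying a list look like.

We show that the answer changes completely between dimensions two and three.

- In $\mathbb R^3$, a finite list can impose an arbitrary Boolean formula on the solutions of variational inequalities over segments (Theorem 3.1). Every compact polyhedron occurs, up to homeomorphism, as a set of joint solutions, and also as a homotopy retract of the space of operators satisfying a finite list (Theorem 4.1).
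- In $\mathbb R^3$, realizability is NP-hard for finite lists and undecidable for doubly periodic lists (Theorems 4.2–4.3).
- In $\mathbb R^2$, realizability of a finite list is decidable in polynomial time (Theorem 5.1).

The form of our main statement is modeled on Mnëv's universality theorem for point configurations (Ref. 12). We borrow the lifting of discs to a paraboloid (Ref. 13), the encoding of truth values by orientations of edges (Ref. 14), and Afriat's idea of weighting convex pieces according to an order. Here the order exists only locally, and this is what makes the encoding possible. The planar proof uses lattice interpolation in the manner of Baker and Pixley (Ref. 15).

## 2. Formulas, Switches, and Tiles

We begin with two elementary facts. The first one is the KKM property.

**Lemma 2.1.** Let $t$ be single-valued and pseudomonotone on a convex set containing $a_1,\dots,a_k$, and let $y\in\operatorname{co}\{a_1,\dots,a_k\}$. Then, $\langle t(a_i),y-a_i\rangle\le0$ for some $i$.

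**Proof.** Otherwise, $\langle t(y),y-a_i\rangle>0$ for all $i$. But a convex combination of the vectors $y-a_i$ is zero. □

**Lemma 2.2.** Let $\Omega$ be convex and $T:\Omega\to\mathbb R^d$. Suppose that each point has a neighborhood in $\Omega$ on which $T$ is a positive function times the gradient of a differentiable convex function. Then, $T$ is pseudomonotone.

**Proof.** The sign of $\langle T(x+\theta(y-x)),y-x\rangle$ is a locally nondecreasing function of $\theta\in[0,1]$. Hence, it is nondecreasing. □

**Definition 2.1.** A *formula* $F$ consists of finitely many variables, each with two *literals* $\ell,\bar\ell$, and a family of sets of literals, called *conflicts*. Each conflict has at least two elements. A *state* assigns numbers $s_\ell\in[0,1]$ to the literals so that $s_\ell+s_{\bar\ell}=1$ and the *support* $\{\ell:s_\ell>0\}$ includes no conflict. The set of states is denoted by $Z(F)$.

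If there are $n$ variables, we regard $Z(F)$ as a subset of $[0,1]^n$ by recording the value of the first literal of each variable. The support of a point determines the smallest face containing it. Thus, $Z(F)$ is a union of faces, and its vertices are the truth assignments under which no conflict is entirely true. Conversely, every union $Z$ of faces of $[0,1]^n$, $n\ge2$, has this form: take as conflicts the supports of the points outside $Z$.

A *refinement step* is the following operation. Choose a nonempty set $J$ of literals and some conflicts, possibly none, that include $J$. Introduce a new variable $y$, replace $J$ by $y$ in the chosen conflicts, and add the conflict $J\cup\{\bar y\}$.

**Lemma 2.3.** Let $F^*$ be obtained from $F$ by refinement steps, and let $\pi$ be the map that forgets the new variables. Then, $\pi(Z(F^*))=Z(F)$. Moreover, there is a continuous map $j:Z(F)\to Z(F^*)$ such that $j(s)_\ell=0$ whenever $s_\ell=0$.

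**Proof.** It suffices to treat one step. If a state of $F^*$ is positive on $J$, then $s_y=1$. Hence, $\pi$ maps states to states. A state of $F$ lifts by setting $s_y=1$ if it is positive on $J$, and $s_y=0$ otherwise.

Write $[\theta]=\min\{1,\max\{0,\theta\}\}$. For the old literals $\ell$ and for $y$, put

$$j(s)_\ell=[2s_\ell-\tfrac12],\qquad j(s)_y=\big[4\min_{\ell\in J}s_\ell\big].$$

If $j(s)$ is positive on $J$, then $j(s)_y=1$. If $s$ vanishes somewhere on $J$, then $j(s)_y=0$. Hence, $j(s)$ is a state. □

Next, we draw formulas in the plane.

**Definition 2.2.** A *switch* is a point $x\in\mathbb R^2$ together with two closed discs that are externally tangent at $x$. We regard the switch as a variable and the discs as its literals. For a literal $\ell$, let $x_\ell$ be the point of its switch, let $c_\ell$ be the center of its disc, and put

$$P_\ell(\xi)=|x_\ell-c_\ell|^2-|\xi-c_\ell|^2.$$

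A *tile* is a unit square carrying finitely many switches and conflicts. Some switches, called *ports*, lie at midpoints of sides and have the side as their common tangent. Only the inner literal of a port belongs to the tile. The outer literal belongs to the neighboring tile. We denote by $N_p$ the open disc of radius $1/4$ about a port $p$.

We require three properties.

(P1) The literals of a conflict $I$ belong to distinct switches, and $\sum_{m\in I}P_\ell(x_m)>0$ for each $\ell\in I$.

(P2) Let $E$ be a set of literals of the tile that includes no conflict. For switches $v\ne v'$, draw an arrow $v\to v'$ if the point of $v'$ lies in a disc of $v$ that belongs to $E$. Then, there is no directed cycle.

(P3) The disc of a port $p$ lies in $N_p$. Every other disc lies in the union of the open square and the sets $N_p$ of its ports. No disc contains a switch of another tile, apart from a shared port.

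**Lemma 2.4.** There is a fixed finite set of tiles, with rational data, having the following property. Given a formula $F$, one can place translates of these tiles on the integer grid, in polynomial time and with matching ports, so that:

(i) their switches and conflicts form a formula $F^*$ obtained from $F$ by refinement steps;

(ii) each variable of $F$ is a port, each of its literals lies in a conflict, and every disc of another switch that contains this port is in a two-element conflict with one of its literals.

**Proof.** *Wires.* Take a smooth simple arc and a small $\delta>0$. Place switches along the arc at equal spacing between $\delta$ and $1.1\delta$, with common tangents normal to the arc. Choose each disc so that it covers about one and a half spacings of the arc. It then contains exactly one other switch, in its interior. Declare the two discs of consecutive switches that face each other to be a conflict. These conflicts satisfy (P1).

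At an endpoint, we may prescribe any tangent line transversal to the arc, and the discs still have radius $O(\delta)$. This gives straight tiles and bent tiles joining two ports. It also gives dead ends, in which an arc from a port stops inside the square and the last disc contains no other switch.

*Cores.* We use three configurations of points $x_i$ with discs centered at $c_i$.

(a) *Fork.* Take $x_1=(0,0)$, $c_1=(0,2)$, and $x_{2,3}=(\pm1,1)$, $c_{2,3}=(\pm\frac14,\frac14)$. The conflicts are $\{1,2\}$ and $\{1,3\}$. We have
$$P_1(x_2)=P_1(x_3)=2,\quad P_2(x_1)=P_3(x_1)=1,\quad P_2(x_3)=P_3(x_2)=-1.$$

(b) *Crossing.* Take the points $(\pm2,0)$ with centers $(\mp\frac12,0)$, and the points $(0,\pm1)$ with centers $(0,\mp\frac14)$. The conflicts are the two opposite pairs. Each large disc contains the three other points in its interior. Each small disc contains the opposite point in its interior and misses $(\pm2,0)$.

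(c) *Triple.* Take $x_1,x_2,x_3$ equally spaced counterclockwise on the unit circle, and let $c_i$ be $x_i$ rotated counterclockwise through $105^\circ$. The only conflict is $\{1,2,3\}$. Here,
$$P_i(\xi)=2\langle c_i,\xi-x_i\rangle+1-|\xi|^2.$$
Hence, with indices modulo 3, $P_i(x_{i+1})>0>P_i(x_{i+2})$, and $\sum_mP_i(x_m)=-6\cos105^\circ>0$.

In each case, (P1) holds, and every directed cycle of containments is a conflict.

From each $x_i$, draw the ray pointing away from the origin. For the point $x_1$ of the fork, draw the downward ray. Substitution in $P_i$ shows two things. First, the disc $i$ meets its own ray only at $x_i$, and does so transversally. Second, it meets another ray only if it contains the starting point of that ray in its interior.

Shrink the configuration into the middle of the square. Follow the rays until they have left a circle enclosing all the core discs, and continue them by disjoint smooth arcs to distinct ports. Put a wire on each of these arms. The first disc of the wire is the second disc of the core switch.

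We check (P2). There is no cycle within one arm, because its arrows join consecutive switches and facing discs are in conflict. An arrow from one arm to another comes from a core disc, which then contains the core point of the second arm. Thus, any cycle would give a cycle of containments among core discs in $E$, and so a conflict in $E$.

Let the arcs meet the sides at right angles, and use the same small $\delta$ for all tiles. Then, a disc protrudes from its square by less than $\delta$, and (P3) follows. The inequalities used are strict, so the data can be perturbed to be rational while the ports and the tangencies are kept. We include the rotations of all tiles through right angles.

*Assembly.* Refinement steps with $|J|=2$ reduce all conflicts to size two or three. For each variable, take a port as its *root* and start a wire on each side of it, one for each literal. Split the wire of a literal by forks, entered through arm 1, into one wire for each conflict containing that literal. Use a dead end if there is no such conflict. For a conflict of size two, join the two wires. For a conflict of size three, lead the three wires into a triple.

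This network can be drawn in polynomial time. Put the special tiles in a row, route the wires along separate rows and columns, and use crossing tiles where they meet.

Moving outward from the roots, each new switch is introduced by a refinement step. Its literal $y$ is the disc facing away from the root, and $J$ consists of the corresponding literal of the preceding switch. On two joined wires, one link is designated as the original conflict. This proves (i), and (ii) holds by construction. □

## 3. General Realization Theorem

We can now prove the main result.

**Theorem 3.1.** Let $F$ be a formula with $n$ variables. One can compute in polynomial time a finite rational list $\mathcal L$ in $\mathbb R^3$ and rational segments $S_1,\dots,S_n$ in $X=\operatorname{co}\mathcal L$, with affine parametrizations $\gamma_i:[0,1]\to S_i$, such that the following statements hold.

(a) The list $\mathcal L$ is realizable if and only if $Z(F)\neq\emptyset$.

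(b) Let $T$ be a pseudomonotone operator with nonempty values on $X$ that satisfies $\mathcal L$. If $\gamma_i(s_i)$ solves $\mathrm{VI}(T,S_i)$ for each $i$, then $s\in Z(F)$.

(c) For each $s\in Z(F)$, there is a single-valued $C^\infty$ pseudomonotone operator $T$ on $X$ that satisfies $\mathcal L$ and for which $\gamma_i(s_i)$ is the unique solution of $\mathrm{VI}(T,S_i)$, $i=1,\dots,n$.

(d) Let $\mathcal S$ be the set of single-valued pseudomonotone operators on $X$ that satisfy $\mathcal L$. There are maps $e:Z(F)\to\mathcal S\cap C^\infty$ and $r:\mathcal S\to Z(F)$ such that $r\circ e$ is homotopic to the identity. The map $e$ is continuous for the $C^\infty$ topology, and $r$ is continuous for pointwise convergence.

**Proof.** Take the tiles and the formula $F^*$ of Lemma 2.4. Write points of $\mathbb R^3$ as $(\xi,z)$, with $\xi\in\mathbb R^2$. The construction below commutes with the affine maps

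$$A_k(\xi,z)=(\xi+k,\ z+2\langle k,\xi\rangle+|k|^2),\qquad k\in\mathbb Z^2, \tag{3}$$

which preserve $z-|\xi|^2$. There are only finitely many kinds of tiles, so all constants can be chosen independently of $F$.

**Step 1. The list.** Let $v$ be a switch at $x$, with literals $\ell,\bar\ell$. Choose rational vectors $e_\ell=-e_{\bar\ell}$ along the common tangent, with $0<|e_\ell|\le1$. The functions

$$h_\ell=P_\ell(\xi)-(z-|\xi|^2),\qquad h_v=-|\xi-x|^2-(z-|\xi|^2),\qquad \sigma_\ell=\frac{\langle e_\ell,\xi-x\rangle}{|e_\ell|^2}$$

are affine on $\mathbb R^3$. For a small rational $\varepsilon>0$, define the *node*

$$a_\ell=\big(x+\varepsilon e_\ell,\ |x|^2+2\varepsilon\langle x,e_\ell\rangle\big).$$

The functions $h_\ell$, $h_{\bar\ell}$, and $h_v$ vanish at both nodes of $v$, while $\sigma_\ell(a_\ell)=\varepsilon=-\sigma_\ell(a_{\bar\ell})$.

For a conflict $I$, let $\tau_I$ be the centroid of the nodes $a_m$, $m\in I$. The list $\mathcal L$ consists of the pairs

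$$(a_\ell,b_{\ell,I}),\qquad b_{\ell,I}=(1-\varepsilon^3)a_{\bar\ell}+\varepsilon^3\tau_I,\qquad \ell\in I. \tag{4}$$

If $\ell$ is the first literal of the $i$th variable of $F$, put

$$\gamma_i(\theta)=(1-\theta)a_\ell+\theta a_{\bar\ell}.$$

All nodes lie in the interior of the convex set $\Omega=\{z\ge|\xi|^2-\varepsilon\}$. Hence, $X\subset\Omega$.

**Step 2. From operators to states.** For $t\in\mathcal S$, put

$$\alpha_\ell(t)=\max\Big\{0,\ \min_{I\ni\ell}\langle t(a_\ell),\tau_I-a_\ell\rangle\Big\}.$$

If $\ell$ lies in no conflict, put $\alpha_\ell(t)=1$. By (2) and (4), for a literal that lies in a conflict,

$$\langle t(a_\ell),a_{\bar\ell}-a_\ell\rangle\le0\ \Longrightarrow\ \alpha_\ell(t)>0. \tag{5}$$

If both literals of a switch lie in conflicts, pseudomonotonicity gives the hypothesis of (5) for at least one of them. Thus, $\alpha_\ell+\alpha_{\bar\ell}>0$ for every switch.

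By Lemma 2.1 with $y=\tau_I$, every conflict $I$ contains a literal with $\alpha_\ell=0$. Therefore, the numbers $\alpha_\ell/(\alpha_\ell+\alpha_{\bar\ell})$ form a state of $F^*$. Let $r(t)\in Z(F)$ be its image under $\pi$. The map $r$ depends continuously on finitely many values of $t$.

**Step 3. From states to operators.** For each $s\in Z(F^*)$, we construct an operator $T_s$ that is pseudomonotone on $\Omega$, satisfies $\mathcal L$, and has the property

$$s_\ell=0,\ \ \ell\in I\quad\Longrightarrow\quad\langle T_s(a_\ell),\tau_I-a_\ell\rangle<0. \tag{6}$$

For a literal $\ell$ of a switch $v$, define the affine functions

$$g_\ell=h_\ell+\varepsilon^3(\varepsilon+\sigma_\ell),\qquad k_\ell=h_v+\varepsilon(1-\sigma_\ell).$$

Their values at the nodes of $v$ are

$$g_\ell(a_\ell)=2\varepsilon^4,\quad g_\ell(a_{\bar\ell})=0,\quad k_\ell(a_\ell)=\varepsilon-\varepsilon^2,\quad k_\ell(a_{\bar\ell})=\varepsilon+\varepsilon^2.$$

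Let $\ell\in I$. As $\varepsilon\to0$, the value $g_\ell(\tau_I)$ tends to the mean of the numbers $P_\ell(x_m)$, $m\in I$, which is positive by (P1). The value $k_\ell(\tau_I)$ tends to the mean of the numbers $-|x_m-x_\ell|^2$, which is negative. Hence, for small $\varepsilon$,

$$\begin{aligned}
g_\ell(b_{\ell,I})-g_\ell(a_\ell)&=\varepsilon^3g_\ell(\tau_I)-2\varepsilon^4>0,\\
k_\ell(b_{\ell,I})-k_\ell(a_\ell)&=2\varepsilon^2+O(\varepsilon^3)>0,\\
k_\ell(\tau_I)-k_\ell(a_\ell)&<0.
\end{aligned}\tag{7}$$

Consider the projections to the $\xi$-plane of the compact sets $\Omega\cap\{g_\ell\ge0\}$ and $\Omega\cap\{k_\ell\ge0\}$. As $\varepsilon\to0$, they lie in arbitrarily small neighborhoods of the disc $\ell$ and of the point $x_\ell$, respectively. Call the union of these projections, over the two literals of $v$, the *territory* of $v$. We fix $\varepsilon$ so small that (7) and the following two statements hold.

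(T1) The territory of a port $p$ lies in $N_p$. The territory of any other switch lies in the union of its open square and the sets $N_p$ of the ports of that square.

(T2) At the nodes of a switch $v'\ne v$, we have $k_\ell<0$. We also have $g_\ell<0$ there, unless the point of $v'$ lies in the disc $\ell$.

*Potentials.* Fix a $C^\infty$ function $\psi$ that vanishes on $(-\infty,0]$ and has $\psi''>0$ on $(0,\infty)$. Put $w_\ell=[4s_\ell-1]$. Then, $\max\{w_\ell,w_{\bar\ell}\}=1$, and $w_\ell=0$ when $s_\ell\le1/4$. For a small $\rho>0$, define the convex function

$$\Phi_v=\sum_{\ell\text{ a literal of }v}\big(w_\ell\,\psi(g_\ell)+\rho(1-w_\ell)\,\psi(k_\ell)\big).$$

Since $g_{\bar\ell}(a_\ell)=0$, the vector $\nabla\Phi_v(a_\ell)$ involves only $\nabla g_\ell$, $\nabla k_\ell$, and $\nabla k_{\bar\ell}$.

If $w_\ell<1$, then $w_{\bar\ell}=1$, so that $\nabla k_{\bar\ell}$ does not occur. If $w_\ell=1$, the term in $\nabla g_\ell$ dominates for small $\rho$. If $s_\ell=0$, only $\nabla k_\ell$ occurs. By (7) and compactness, we can fix $\rho$ and $\kappa>0$ so that, for all $s$ and $\ell\in I$,

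$$\begin{aligned}
\langle\nabla\Phi_v(a_\ell),b_{\ell,I}-a_\ell\rangle&\ge\kappa,\\
\langle\nabla\Phi_v(a_\ell),\tau_I-a_\ell\rangle&\le-\kappa,\qquad\text{if }s_\ell=0.
\end{aligned}\tag{8}$$

*Heights.* Let $Q$ be a tile, and let $E_Q(s)$ be the set of its literals with $s_\ell\ge1/4$. This set includes no conflict. By (P2), we can assign numbers $H^Q_v$ to the switches of $Q$ so that

$$H^Q_{v'}\ge H^Q_v+1,\qquad\text{for every arrow }v\to v'\text{ defined by }E_Q(s). \tag{9}$$

The same numbers work for all states $s'$ near $s$, because then $E_Q(s')\subset E_Q(s)$. Condition (9) is convex. A partition of unity on the compact set of states of the tile therefore gives numbers $H^Q_v$ that satisfy (9) and depend continuously on $s$.

For each port $p$ of $Q$, choose a smooth function $\chi_p$ on $\mathbb R^2$ that equals 1 on $N_p$ and 0 on the sets $N_{p'}$ of the other ports of $Q$. Put

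$$\varphi_Q=\sum_pH^Q_p\chi_p.$$

Define $H_v(\xi)=0$ if $v$ is a port, and $H_v(\xi)=H^Q_v-\varphi_Q(\xi)$ for every other switch $v$ of $Q$. By (T1), the second formula is valid on the territory of every switch of $Q$, including the ports.

*The operator.* For a large constant $\lambda$, put

$$T_s(\xi,z)=\sum_v e^{\lambda H_v(\xi)}\,\nabla\Phi_v(\xi,z). \tag{10}$$

This operator is $C^\infty$, and it depends continuously on $s$ in the $C^\infty$ topology on compact sets.

We apply Lemma 2.2 on $\Omega$. Over a set $N_p$, all exponents of the nonzero terms in (10) are constant. Thus, $T_s$ is the gradient of a convex function there. Near any other point, (T1) shows that only switches other than ports contribute, and that they belong to a single tile $Q$. There,

$$T_s=e^{-\lambda\varphi_Q}\,\nabla\sum_v e^{\lambda H^Q_v}\Phi_v.$$

Hence, $T_s$ is pseudomonotone on $\Omega$.

Now, let $a_\ell$ be a node of $v'$, and suppose that a switch $v\ne v'$ contributes to (10) at $a_\ell$. By (T2), the point of $v'$ lies in a disc $m$ of $v$ with $s_m>1/4$. By (P3), both switches belong to the tile of $m$. Then, (9) gives $H_{v'}\ge H_v+1$ at $a_\ell$. Consequently,

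$$T_s(a_\ell)=e^{\lambda H_{v'}}\big(\nabla\Phi_{v'}(a_\ell)+R\big),$$

where the inner products of $R$ with $b_{\ell,I}-a_\ell$ and with $\tau_I-a_\ell$ are $O(e^{-\lambda})$, uniformly in $s$. For large $\lambda$, (8) shows that $T_s$ satisfies $\mathcal L$ and (6).

**Step 4. Conclusions.** Statement (a) follows from Steps 2 and 3 and Lemma 2.3.

To prove (b), let $t$ be a selection of $T$ satisfying (2). Let $\ell$ be a literal of the $i$th variable of $F$. If $\langle t(a_\ell),a_{\bar\ell}-a_\ell\rangle>0$, then the strict form of (1) shows that $a_\ell$ is the only solution of $\mathrm{VI}(T,S_i)$.

Suppose that $s_\ell>0$. Then, the solution $\gamma_i(s_i)$ differs from $a_\ell$, so (5) gives $\alpha_\ell(t)>0$. Hence, the support of $s$ is contained in the support of $r(t)\in Z(F)$. Therefore, $s\in Z(F)$.

To prove (c), lift $s$ to a state of $F^*$. Replace every value strictly between 0 and 1 by $1/2$, and call the resulting state $s^*$. We modify the construction of $T_{s^*}$ as follows. For each variable $v$ of $F$ with $0<s_\ell<1$, replace $\Phi_v=\psi(g_\ell)+\psi(g_{\bar\ell})$ by

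$$\frac{\psi(g_\ell)}{\psi'(2\varepsilon^4s_{\bar\ell})}+\frac{\psi(g_{\bar\ell})}{\psi'(2\varepsilon^4s_\ell)}. \tag{11}$$

Step 3 remains valid, with a smaller $\kappa$ and a larger $\lambda$. Let $T$ be the resulting operator.

If $s_\ell=0$, then (2), (4), and (6) give $\langle T(a_\ell),a_{\bar\ell}-a_\ell\rangle>0$. Thus, $a_\ell$ is the unique solution on $S_i$, as required.

If $0<s_\ell<1$, both literals of $v$ are in the support of $s^*$. By Lemma 2.4(ii), every disc of another switch that contains this port has value zero. Hence, on $S_i$, the operator $T$ is the gradient of (11). Let $\ell$ be the first literal. At $\gamma_i(\theta)$, we have $g_\ell=2\varepsilon^4(1-\theta)$ and $g_{\bar\ell}=2\varepsilon^4\theta$. The derivative of (11) with respect to $\theta$ is therefore strictly increasing and vanishes at $\theta=s_i$. This proves (c).

To prove (d), put $e(s)=T_{j(s)}$, with $j$ as in Lemma 2.3. If $s_\ell=0$, then $j(s)_\ell=0$, and (6) gives $r(e(s))_\ell=0$. Thus, the segment from $s$ to $r(e(s))$ lies in the smallest face containing $s$, and hence in $Z(F)$. These segments give the required homotopy. □

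**Remark 3.1.** Each operator $T_s$ is locally a positive multiple of the gradient of a convex function. The complexity in Theorem 3.1 is therefore entirely global. It comes from the fact that the heights of different tiles need not fit together into one function.

## 4. Applications to Variational Inequalities

We first record the topological content of Theorem 3.1.

**Theorem 4.1.** Let $K$ be a finite simplicial complex. There are a finite rational list $\mathcal L$ in $\mathbb R^3$ and segments $S_1,\dots,S_n\subset\operatorname{co}\mathcal L$ with the following properties.

(i) The set of tuples $(x_1,\dots,x_n)$ such that, for some pseudomonotone $T$ on $\operatorname{co}\mathcal L$ satisfying $\mathcal L$, each $x_i$ solves $\mathrm{VI}(T,S_i)$, is homeomorphic to $K$. This set does not change if $T$ is required to be single-valued and $C^\infty$.

(ii) The complex $K$ is a homotopy retract of the space of continuous single-valued pseudomonotone operators on $\operatorname{co}\mathcal L$ satisfying $\mathcal L$, with the uniform topology. The same holds for $C^\infty$ operators with the $C^\infty$ topology, and for all single-valued operators with pointwise convergence.

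**Proof.** Label the vertices of $K$ by distinct elements of $\{1,\dots,n\}$, with $n\ge2$. Let $Z$ be the set of $s\in[0,1]^n$ such that $\max_is_i=1$ and $\{i:s_i>0\}$ is a simplex of $K$. Then, $Z$ is a union of faces, and $s\mapsto s/\sum_is_i$ maps $Z$ homeomorphically onto $K$. Write $Z=Z(F)$, and apply Theorem 3.1. □

In particular, this space of operators can have arbitrarily many components, and any finitely presented group can be a retract of its fundamental group. For monotone operators, the corresponding space is convex.

Next, we turn to the complexity of realizability and of an inverse problem for variational inequalities.

**Theorem 4.2.** The following two problems are NP-hard.

(i) Given a finite rational list in $\mathbb R^3$, decide whether it is realizable.

(ii) Given finitely many rational segments in $\mathbb R^3$, each with a marked endpoint, decide whether there is a single-valued pseudomonotone operator $T$ on their convex hull such that each marked endpoint is the unique solution of the variational inequality on its segment.

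Both problems remain NP-hard if the operator is required to be continuous or $C^\infty$.

**Proof.** Deciding whether $Z(F)\ne\emptyset$ is the satisfiability problem for clauses with at least two literals, which is NP-hard (Ref. 16). Hence, (i) follows from Theorem 3.1(a) and (c).

For (ii), replace each pair $(a,b)\in\mathcal L$ by the segment $[a^-,b]$ with the marked endpoint $a^-=a-\eta(b-a)$. By the uniformity noted after (3), there is a rational $\eta>0$, independent of $F$ and $s$, such that $a^-\in\Omega$ and $\langle T_s(a^-),b-a\rangle>0$. If $Z(F)\neq\emptyset$, then any $T_s$ solves the inverse problem.

Conversely, let $T$ solve the inverse problem. If $\langle T(a),b-a\rangle=0$, then $a$ is a second solution on $[a^-,b]$. If $\langle T(a),b-a\rangle<0$, then $\langle T(a^-),b-a\rangle<0$ by pseudomonotonicity, so $a^-$ is not a solution. Hence, $T$ satisfies $\mathcal L$, and $Z(F)\ne\emptyset$. □

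Call a list in $\mathbb R^3$ *doubly periodic* if it is the union of the images of a finite rational list under the maps $A_k$, $k\in\mathbb Z^2$, of (3).

**Theorem 4.3.** No algorithm decides, from its finite generating list, whether a doubly periodic list is realizable. The same is true for realizability by a $C^\infty$ operator.

**Proof.** By Berger's theorem (Ref. 17), no algorithm decides whether a given finite set $W$ of unit squares with colored edges tiles the plane by translates with matching colors. We may assume that $W$ has at least two elements.

Take variables $y_{k,w}$, for $k\in\mathbb Z^2$ and $w\in W$. Take the conflicts $\{\bar y_{k,w}:w\in W\}$, and the conflicts $\{y_{k,w},y_{k',w'}\}$ for all mismatched squares at adjacent sites $k,k'$. This infinite formula has a state if and only if $W$ tiles the plane.

Draw the part of the formula belonging to one site in an $N\times N$ block of tiles, as in Lemma 2.4. Let the wires to the neighboring sites end at matching ports on opposite sides, and repeat the block periodically. States lift and project as in Lemma 2.3.

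Steps 1–3 of the proof of Theorem 3.1 apply to this arrangement, because their constants are uniform and the sum (10) is locally finite. The resulting list is realizable if and only if $W$ tiles the plane, and it is then satisfied by a $C^\infty$ pseudomonotone operator. It is invariant under the maps $A_{Nk}$. The change of variables $(\xi,z)\mapsto(\xi/N,z/N^2)$ makes it doubly periodic and preserves realizability. □

## 5. Planar Case

Finally, we show that the dimension in Theorem 4.2(i) cannot be lowered, unless P = NP. Given a finite list $\mathcal L$, let $A$ be the set of first points of its pairs. A vector $u$ is *admissible at* $a\in A$ if $\langle u,b-a\rangle>0$ for all pairs $(a,b)\in\mathcal L$ with that first point.

**Theorem 5.1.** For a finite list $\mathcal L$ in $\mathbb R^2$, the following statements are equivalent.

(i) The list $\mathcal L$ is realizable.

(ii) There is a point $c\notin A$ with the following property. For all $a,a'\in A$, there are vectors $u,u'$, admissible at $a,a'$ respectively, such that
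$$\langle u,c-a\rangle<0,\qquad\langle u',c-a'\rangle<0,$$
and, if $a\ne a'$,
$$\min\{\langle u,a'-a\rangle,\ \langle u',a-a'\rangle\}<0.$$

(iii) The list $\mathcal L$ is satisfied by a continuous single-valued pseudomonotone operator on $\mathbb R^2$.

For rational lists, these conditions can be checked in polynomial time.

**Proof.** Clearly, (iii) implies (i).

Assume (i), and let $t$ be a selection satisfying (2). We use Theorem 4.1 of Ref. 2 with $f=0$ and $\gamma=0$: for a pseudomonotone operator $t$ on a nonempty compact convex set $X$, there is $c\in X$ with $\langle t(y),c-y\rangle\le0$ for all $y\in X$. Put

$$u_a=t(a)+\varepsilon(a-c).$$

For small $\varepsilon>0$, this vector is admissible at $a$, and $\langle u_a,c-a\rangle<0$ if $a\ne c$.

Let $a\ne a'$. By (1), either one of the numbers $\langle t(a),a'-a\rangle$, $\langle t(a'),a-a'\rangle$ is negative, or both vanish. In the first case, the negative one stays negative for small $\varepsilon$. In the second case, the perturbed numbers have sum $-\varepsilon|a-a'|^2$. If $c\in A$, move $c$ slightly in the direction $-u_c$. This gives (ii).

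Assume (ii), with $c=0$. Consider $a\ne a'$, named so that $\langle u,a'-a\rangle<0$. With $\psi$ as in Section 3, put

$$\Psi(y)=\psi(\langle u,y-a\rangle+\theta)+\varepsilon\,\psi(\langle u',y-a'\rangle+\theta)+\varepsilon^2|y|^2.$$

Choose $\theta>0$ so small that the first term vanishes near $a'$ and the first two terms vanish near 0. For small $\varepsilon$, the vectors $\nabla\Psi(a)$ and $\nabla\Psi(a')$ are admissible. If $a=a'$, omit the second term. In both cases, $\Psi$ is strictly convex and has its minimum at 0, so $\langle\nabla\Psi(y),y\rangle>0$ for $y\ne0$.

Let $y^\perp$ be $y$ rotated through a right angle. For a function $p$ on $\mathbb R^2\setminus\{0\}$, put

$$T_p(y)=y+p(y)\,y^\perp,\qquad T_p(0)=0.$$

Then, $\nabla\Psi$ is a positive multiple of $T_p$ for a continuous function $p$. We denote this function by $p_{aa'}=p_{a'a}$.

The operator $T_p$ is pseudomonotone exactly when

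$$\operatorname{sgn}\langle T_p(y),y'-y\rangle\le\operatorname{sgn}\langle T_p(y'),y'-y\rangle,\qquad\text{for all }y,y'. \tag{12}$$

The coefficient of $p(y)$ on the left and the coefficient of $p(y')$ on the right are both equal to $\langle y^\perp,y'\rangle$. So the two sides are monotone, in the same direction, in $p(y)$ and $p(y')$ respectively. Hence, the functions satisfying (12) are closed under pointwise maximum and minimum. In particular, (12) holds for the continuous function

$$p=\max_{a\in A}\ \min_{a'\in A}\ p_{aa'}.$$

For each $a\in A$, the value $p(a)$ lies between the smallest and the largest of the numbers $p_{aa'}(a)$, $a'\in A$. The values that give an admissible vector at $a$ form an interval, so $T_p(a)$ is admissible. The operator $T_p/(1+|p|)$, extended by 0 at the origin, is continuous and proves (iii).

It remains to check (ii) in polynomial time. For a fixed $c$, it asks whether certain sets of vectors lie in open half-planes. Apart from $a-c$, the vectors attached to $a$ are differences between $a$ and other points of the list. Thus, the answer is constant on each open cell of the arrangement of lines joining pairs of points of the list. The set of points $c$ satisfying (ii) is open, so it suffices to test one rational point in each open cell. There are polynomially many cells, and each test takes polynomial time. □

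**Remark 5.1.** Our results concern strict inequalities on the values of $T$. They do not determine the complexity of interpolating exactly prescribed values in $\mathbb R^3$. We do not know whether realizability of finite lists in $\mathbb R^3$ is decidable, or whether the homotopy retraction in Theorem 3.1(d) can be improved to a homotopy equivalence.
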